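# On the Memory–Sample Tradeoff in Learning to Stabilize Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng et al. [1] showed that learning a stabilizing static linear gain can take exponentially many samples even when identification is easy. An adaptive controller needs no samples in advance, but it must remember what it learns. We quantify this exchange for plants with $n$ states, $p$ inputs, Gaussian noise, and an unknown $p\times p$ actuator matrix. The learned controller may be any nonlinear, time-varying, randomized law that keeps $S$ bits between steps and attains long-run average cost $J$.

For every plant with bounded matrices and topological entropy $h$, the normalized exploration energy $\mathcal E$ must satisfy $1+\mathcal E\gtrsim e^{(2-o(1))h/p}$ whenever $S\log(nJ)+n\log^2(nJ)=o(h^2)$. For $p$ copies of a controllable single-input loop with Mahler measure $L$, we bound the required memory from both sides. When the loops are numerous and strongly unstable, and $J$ is slightly superpolynomial in the known-model cost, the bounds meet at $\frac{p^2}{4}\log_2\frac{L^2}{1+\mathcal E}$ bits on an explicit well-conditioned family. This is half of what storing the model takes, although the controller that attains it is inefficient. In that family, a cost polynomial in the optimum can require $2^{\Omega(\sqrt n)}$ samples or $\Omega(n^{3/2})$ bits.

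## I. INTRODUCTION

Lower bounds for learning to stabilize depend on which controllers the learner may return. Tsiamis et al. [2] proved an exponential bound for static linear gains under degenerate noise. Zeng et al. [1] obtained one under non-degenerate noise, using two nearly indistinguishable systems that no single gain stabilizes. Their pair was later shown to be co-stabilizable by linear dynamic feedback [3], and the effect of controller memory on sample complexity was left there as an open question. History-dependent policies are also studied in [4].

At the other extreme, switching controllers stabilize any compact set of stabilizable systems without data [5], [6]. Two real-valued controller states suffice [6], so the order of a nonlinear controller is not a useful measure of its memory. We count bits instead. We also bound the average cost, because a controller can store information in the plant by driving the state to large values.

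Our contributions, all for an unknown actuator matrix, are as follows.

- **Every plant.** Theorem 1 gives a sample lower bound that is exponential in the entropy per input. It holds for arbitrary controllers whose memory and cost are below explicit thresholds.
- **Identical loops.** Theorems 2 and 3 bound the memory needed at each sample size from both sides. In the regime of Corollary 1(ii) they agree, including the leading constant, and every $p^2/4$ bits halve the required exploration energy.
- **Explicit hard classes.** Section IV gives a well-conditioned class that, at cost polynomial in the optimum, needs $2^{\Omega(\sqrt n)}$ samples or $\Omega(n^{3/2})$ bits. It also gives a weakly actuated class that, at cost $8^n$, needs $2^{\Omega(n)}$ samples or $\Omega(n^2)$ bits.

The case $S=0$ covers all static nonlinear policies, such as feedforward networks of any size. To our knowledge, these are the first sample lower bounds for stabilization that apply to general finite-memory controllers. They require many inputs, and we obtain no hardness result for single-input systems.

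Memory–sample lower bounds in statistics [7], [8] restrict a learner that reads a finite stream of random examples. Our learner is unrestricted. The restriction falls on the controller, which chooses its own queries and has unlimited time. Chen and Hazan [9] bound the transient cost of every controller from below. We use the Gaussian query argument that appears there, but must handle the steady state, where the controller has already seen arbitrarily much data. Our volume counting comes from data-rate theorems [10], [11]. The link between unstable eigenvalues and tolerance to actuator errors is known for linear feedback [12] and for gains redrawn at every step [13]. Communication in online LQR [14] and memory in prediction [15] concern different resources or tasks.

**Notation:** We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the Euclidean, spectral, Frobenius and $\mathcal H_\infty$ norms. The vector $e_i$ is the $i$th coordinate vector, $\log$ is the natural logarithm, and $a_+=\max\{a,0\}$. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries.

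## II. PROBLEM SETUP AND PRELIMINARY NOTIONS

Fix known matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times p}$, with $n\ge2$. The plant is

$$x_{t+1}=Ax_t+BGu_t+w_t,\qquad x_0=0,\tag{1}$$

where the $w_t$ are i.i.d. $\mathcal N(0,\sigma_w^2I_n)$ and $G\in\mathbb R^{p\times p}$ is unknown. We study the class

$$\mathcal C(A,B)=\{(A,BG):\|G-I_p\|\le 1/2\}.$$

It is easy to identify, since $x_{t+1}-Ax_t$ is a linear regression on $u_t$. Lower bounds for this class also hold for every class that contains it.

**Definition 1.** An *$S$-bit controller* has a memory state $s_t$ that takes at most $2^S$ values. At time $t$ it draws $(u_t,s_{t+1})$ from a distribution that is an arbitrary measurable function of $(t,x_t,s_t)$.

Only writable memory is counted. The controller reads the state exactly, and its description and computation are unlimited.

**Definition 2.** A *learning algorithm* applies a causal, possibly randomized, exploration policy to (1) for $N$ steps and then returns a controller. The controller is run on (1) from $x_0=0$ with fresh noise, and incurs the cost

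$$\mathcal J=\limsup_{\tau\to\infty}\frac1{\tau\sigma_w^2}\sum_{t<\tau}\left(|x_t|^2+|u_t|^2\right).$$

We keep the two assumptions of [1], [2].

**Assumption 1.** $\max\{\|A\|,\|B\|\}\le M$, where $M\ge1$.

**Assumption 2.** During exploration, $\mathbb E|u_t|^2\le\sigma_u^2$ for every system in the class.

**Definition 3.** A triple $(N,S,J)$ with $J\ge1$ is *achievable* if some algorithm satisfying Assumption 2 uses $N$ samples, returns an $S$-bit controller, and has $\mathbb P(\mathcal J\le J)\ge1/2$ for every system in $\mathcal C(A,B)$.

**Problem 1.** Which triples $(N,S,J)$ are achievable?

The normalized exploration energy and the topological entropy are

$$\mathcal E=\frac{N\sigma_u^2\|B\|^2}{p\,\sigma_w^2},\qquad h=\sum_{i=1}^n\big(\log|\lambda_i(A)|\big)_+ .$$

Dividing states and inputs by $\sigma_w$, we take $\sigma_w=1$ in the next definition and in all proofs.

**Definition 4 (Survival volume).** Let $\varepsilon=(144p(1+\mathcal E))^{-1/2}$ and $G=\bar G+\varepsilon\Xi$, where $\Xi$ is standard Gaussian. Let $\mathbb P_x$ be the joint law of $G$ and the trajectory when (1) starts at $x$. Define

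$$\mathcal V(q,R)=\sup\ (2\pi)^{-n/2}\int_{\mathbb R^n}\mathbb P_x\Big(\|G\|\le\tfrac32,\ \sum_{t=0}^q(|x_t|^2+|u_t|^2)\le R^2\Big)dx .$$

The supremum is over $\|\bar G\|\le2$ and over causal policies with unlimited memory whose internal randomness is independent of $G$.

This quantity replaces the co-stabilizability of a pair in [1]. Suppose we stop a successful controller at a typical time and replace its memory and the plant state by guesses. Nothing it learned online survives, yet the guess is right with a probability determined by $S$ and $J$. So if every uninformed policy is very unlikely to keep the state small for $q$ steps, then $S$ or $J$ must be large.

## III. SYSTEMS THAT NEED SAMPLES OR MEMORY

Besides general plants, we consider $p$ *identical loops* of order $\kappa$:

$$A=I_p\otimes A_0,\qquad B=I_p\otimes b_0,\qquad A_0\in\mathbb R^{\kappa\times\kappa},\quad b_0\in\mathbb R^\kappa,\quad n=\kappa p.\tag{2}$$

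The loops are coupled through $G$. For these plants, put

$$L=\prod_i\max\{1,|\lambda_i(A_0)|\}=e^{h/p},\qquad \Phi=\log\frac{L^2}{1+\mathcal E}.$$

The first proposition makes the guessing argument precise.

**Proposition 1.** If $(N,S,J)$ is achievable, then $\mathcal V(q,R)\ge2^{-S}/5$ for every integer $q\ge1$, where $R^2=4(q+1)J$.

The proof is in Appendix A. We next bound the survival volume from above.

**Proposition 2.** Let $R\ge2$.

(a) Under Assumption 1, for every $q\ge1$,
$$\mathcal V(q,R)\le R^ne^{-qh}\big(3200(1+\mathcal E)\big)^{pq/2}\,(3qM^2R^2)^{q(q+1)/2}.$$

(b) For the plant (2) with $p\ge\kappa+2$, and $q=p-\kappa-1$,
$$\mathcal V(q,R)\le R^ne^{2p^2+1/2}\big(18e^{-\Phi/2}\big)^{q(q+1)/2}.$$

The two parts are proved in Appendices B and C, together with the following consequences.

**Theorem 1.** Let $(A,B)$ be any pair satisfying Assumption 1, and let $\ell=\log(8nMJ)$. Then $(N,S,J)$ is achievable only if

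$$1+\mathcal E\ \ge\ \frac1{3200}\exp\left(\frac2p\Big(h-4\sqrt{\ell\,(S+n\ell)}\Big)\right).$$

Thus no form of nonlinearity, adaptation or randomization lowers the exponent $2h/p$ by a constant fraction unless $S\ell+n\ell^2=\Omega(h^2)$. For identical loops the three resources enter additively.

**Theorem 2.** For the plant (2) with any $(A_0,b_0)$ and $p\ge\kappa+2$, the triple $(N,S,J)$ is achievable only if

$$S\log2+\frac n2\log(4pJ)\ \ge\ \frac{(p-\kappa)(p-\kappa-1)}4\,\Phi-4p^2 .\tag{3}$$

One might expect the constant $1/4$ to be loose. Up to factors polynomial in $p$, the data determine $G$ to accuracy $(1+\mathcal E)^{-1/2}$, and a small-gain design needs accuracy $1/L$. Storing the missing digits takes $p^2\Phi/2$ nats. However, the error in inverting $G$ need not be small. It suffices that the error be nearly nilpotent, and such matrices are much more plentiful.

**Proposition 3.** Let $k$ divide $p$, and let $0<\theta\le1$. The set

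$$\mathcal Y=\{Y\in\mathbb R^{p\times p}:\ \|Y\|\le3,\ \ \|Y^i\|\le3\theta^{1-k}(2\theta)^i\text{ for all }i\ge0\}$$

has Lebesgue measure at least $(10p^3)^{-p^2}\theta^{(1+1/k)p^2/2}$.

The limiting exponent $p^2/2$ is the one suggested by the eigenvalue density of real Gaussian matrices [16]. The proof, in Appendix D, uses a block form of Ackermann's formula.

To state the upper bound, let $(A_0,b_0)$ be controllable. For a stabilizing gain $K$, put $\Psi(z)=(zI-A_0-b_0K)^{-1}$ and $T(z)=K\Psi(z)b_0$. We choose $K$ so that

$$\|T\|_\infty\le3L .\tag{4}$$

Such a gain exists because $1+T(z)=\det(zI-A_0)/\det(zI-A_0-b_0K)$. Keep the stable eigenvalues of $A_0$, move each $\lambda$ with $|\lambda|>1$ to $1/\bar\lambda$, and move each $\lambda$ with $|\lambda|=1$ to $s\lambda$, where $s<1$ is close to $1$. On the unit circle these moves contribute factors of modulus $|\lambda|$ and at most $s^{-1/2}$, respectively. Hence $|1+T|\le2L$, which gives (4). Define

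$$\mu=\|\Psi\|_\infty+(1+\|\Psi b_0\|_\infty)\|K\Psi\|_\infty,\qquad J_k=2400\,n\mu^2(12L)^{2k-2}.$$

**Theorem 3.** Consider the plant (2) with $(A_0,b_0)$ controllable and a stabilizing $K$ satisfying (4). Let $k$ divide $p$, and let $N=0$ or $N\ge p$. Then $(N,S,J_k)$ is achievable for some $S$ with

$$S\log2\ \le\ \Big(1+\frac1k\Big)\frac{p^2}4\,\Phi_++4p^2\log(22p).\tag{5}$$

The proof is in Appendix E.

**Remark 1.** The controller in Theorem 3 uses a random codebook of exponential size and has a very large initial transient. It shows that the constant in (3) cannot be improved, and is not intended as a practical design.

**Remark 2.** Suppose the controller may also read the last $m$ states exactly, as in state-history feedback [3]. Then (3) holds with $\frac{mn}2\log(4(p+m)J)$ in place of $\frac n2\log(4pJ)$. The required change is given at the end of Appendix A.

## IV. EXAMPLES

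### A. A Well-Conditioned Class

Let each loop be the ring

$$x^{(j)}_{t+1}=2x_t^{(j+1)}\quad(j<\kappa),\qquad x^{(\kappa)}_{t+1}=2x_t^{(1)}+u_t.\tag{6}$$

Then $\|A\|=2$, $\|B\|=1$ and $L=2^\kappa$. For every system in the class, the $\kappa$-step controllability matrix is a row permutation of $\operatorname{diag}(G,2G,\dots,2^{\kappa-1}G)$. Its least singular value is therefore at least $1/2$.

The gain $K=-2e_1^\top$ gives $T(z)=-2^\kappa z^{-\kappa}$ and $\mu\le5\cdot4^\kappa$, so $J_k\le n2^{O(k\kappa)}$. The optimal LQR cost with known $G$ lies between $p4^{\kappa-1}$ and $n2^{O(\kappa)}$. The lower estimate holds because noise entering the last coordinate is doubled $\kappa-1$ times before any input can cancel it.

**Corollary 1.** Consider the plant (2) with the loop (6).

(i) Let $\kappa$ exceed an absolute constant and let $p\ge4\kappa$. Every achievable triple with $J\le2^{p/10}$ and $S\le np/16$ has $1+\mathcal E>2^\kappa$.

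(ii) Let $p\to\infty$ through powers of two, with $\log p=o(\kappa)$, $\kappa=o(\log J)$ and $\log J=o(p)$. Uniformly over $N=0$ and $N\ge p$, the least achievable memory is

$$S^\star=\frac{p^2}4\left(\log_2\frac{4^\kappa}{1+\mathcal E}\right)_++o(p^2\kappa).$$

*Proof.* (i) If $1+\mathcal E\le2^\kappa$, then (3) gives $S+\frac n2\log_2(4pJ)\ge np/8-6p^2$. The left side is at most $\frac9{80}np+\frac n2\log_2(4p)$, a contradiction for large $\kappa$.

(ii) The lower bound follows from (3), since $\Phi\le\kappa\log4$, $\kappa=o(p)$ and $n\log(4pJ)=o(p^2\kappa)$. For the upper bound, use (5) with powers of two $k\to\infty$ such that $k\kappa=o(\log J)$. Eventually $k$ divides $p$ and $J_k\le J$. ∎

In (i), take $p=C\kappa$ for a large constant $C$ and keep $\sigma_u/\sigma_w$ fixed. The permitted cost then exceeds any prescribed power of the optimal cost. Even so, the learner needs $2^{\Omega(\sqrt n)}$ samples or the controller needs $\Omega(n^{3/2})$ bits.

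### B. A Weakly Actuated Class

In [1], the effect of the input on the unstable mode is exponentially small. Giving this property to $n$ scalar loops yields a control analogue of Raz's theorem on parity learning [7].

**Corollary 2.** Let $A=10^5I_n$, $B=2^{-n}I_n$ and $J=8^n$, with $n$ sufficiently large. Every achievable triple with $S\le n^2/2$ has $N\sigma_u^2/\sigma_w^2>n4^n$. With $S=O(n^2\log n)$, cost $O(n4^n)$ is achievable with $N=0$.

*Proof.* If $\mathcal E\le1$, then $\Phi\ge22.3$ and the right side of (3) is at least $(1.57-o(1))n^2$. The left side is at most $(1.39+o(1))n^2$, so $\mathcal E>1$. The second claim is Theorem 3 with $k=1$ and $K=-10^5\,2^n$. ∎

## V. CONCLUSION AND FUTURE WORK

For plants with many inputs and an uncertain actuator matrix, the hardness of learning to stabilize at bounded cost extends to all controllers with limited memory. For many identical loops we found the exchange rate between memory and samples, with a sharp constant in the regime of Corollary 1(ii).

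Three questions remain open. For fixed $k$, a factor $1+1/k$ separates the leading terms of (3) and (5). We have no upper bound matching Theorem 1 for general plants. Finally, we do not know whether uncertainty in $A$ leads to similar hardness with few inputs.

## APPENDIX

### A. Proof of Proposition 1

We use the following standard estimate.

**Lemma 1** ([17, Theorem II.13]). A standard Gaussian $p\times p$ matrix satisfies $\mathbb P(\|\Xi\|>2\sqrt p+s)\le e^{-s^2/2}$ for $s\ge0$. In particular, $\mathbb P(\|\Xi\|>6\sqrt p)\le e^{-8}$.

*Step 1: conditioning on the data.* Give $G-I_p$ i.i.d. $\mathcal N(0,1/(144p))$ entries. By Lemma 1, the system lies in the class with probability at least $1-e^{-8}$. Let $\mathcal D$ consist of the exploration data and the algorithm's internal randomness. Let $\mathcal B$ be the event $\sum_{t<N}|u_t|^2\le8N\sigma_u^2$. For each system in the class, Markov's inequality gives $\mathbb P(\mathcal B,\ \mathcal J\le J)\ge3/8$.

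As a function of $G$, the likelihood is proportional to $\prod_t\exp(-|x_{t+1}-Ax_t-BGu_t|^2/2)$, even under adaptive exploration. The posterior is therefore Gaussian. On $\mathcal B$, its precision, as a quadratic form in a matrix $Z$, satisfies

$$144p\|Z\|_F^2+\sum_{t<N}|BZu_t|^2\le(144p+8p\mathcal E)\|Z\|_F^2\le\varepsilon^{-2}\|Z\|_F^2 .$$

So on $\mathcal B$ the posterior covariance is at least $\varepsilon^2I$. We can then realize $G$ as $\bar G+\varepsilon\Xi$, with $\Xi$ standard Gaussian and independent of $(\mathcal D,\bar G)$.

By Lemma 1, $\|\varepsilon\Xi\|\le1/2$ except with probability $e^{-8}$. Hence the event

$$\mathcal B\cap\{\|\bar G\|\le2,\ \|G\|\le3/2,\ \mathcal J\le J\}$$

has probability at least $\frac38(1-e^{-8})-e^{-8}>\frac13$. Fix a value of $(\mathcal D,\bar G)$ for which its conditional probability is at least $1/3$. This fixes the controller, and $\|\bar G\|\le2$.

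*Step 2: a typical time.* Let

$$\mathcal W_t=\Big\{\|G\|\le\tfrac32,\ \sum_{j=0}^q(|x_{t+j}|^2+|u_{t+j}|^2)\le R^2\Big\}.$$

If $\mathcal J\le J$, the long-run average of these sums is at most $(q+1)J=R^2/4$. So with probability at least $1/3$, the times at which $\mathcal W_t$ holds have lower density at least $3/4$. By Fatou's lemma, some $t\ge1$ has $\mathbb P(\mathcal W_t)\ge1/5$.

*Step 3: guessing the state and memory.* Let $\psi(G,x,s)$ be the probability of $\mathcal W_t$ when the loop is started at time $t$ from $(x_t,s_t)=(x,s)$. The noise $w_{t-1}$ is independent of $(G,x_{t-1},u_{t-1},s_t)$. Given $(G,s_t)$, the state $x_t$ thus has a density bounded by $(2\pi)^{-n/2}$. Therefore

$$\frac15\le\mathbb E\,\psi(G,x_t,s_t)\le\sum_s(2\pi)^{-n/2}\int\mathbb E_G\,\psi(G,x,s)\,dx\le2^S\,\mathcal V(q,R).$$

The last inequality holds because the controller restarted from a fixed $s$ is one of the policies in Definition 4. ∎

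For Remark 2, include the $m-1$ preceding times in $\mathcal W_t$, and take $t\ge m$ and $R^2=4(q+m)J$. Given $G$, the last $m$ states have joint density at most $(2\pi)^{-mn/2}$. Integrating the $m-1$ earlier states over balls of radius $R$ multiplies the last bound by at most $R^{(m-1)n}$.

### B. Proofs of Proposition 2(a) and Theorem 1

By conditioning on its internal randomness, we may assume that the policy is deterministic. Let $E\in\mathbb R^{n\times q}$ have columns $x_{t+1}-Ax_t$, and let $U\in\mathbb R^{p\times q}$ have columns $u_t$, for $0\le t<q$. For a fixed matrix $U$, let $f(\cdot\mid U)$ be the density of $BGU+W$, where $W$ is standard Gaussian.

Given $x_0$ and $G$, the density of $E$ is $(2\pi)^{-nq/2}\exp(-\|E-BGU\|_F^2/2)$, where $U=U(x_0,E)$ does not depend on $G$. Averaging over $G$ shows that $E$ has density $f(E\mid U(x_0,E))$.

We have $x_q=A^qx_0+c(E)$ for a linear map $c$. Let $\sigma_i$ be the singular values of $A^q$. For fixed $E$, the set $\{x_0:|x_0|\le R,\ |x_q|\le R\}$ lies in a box with sides $2R/\max\{1,\sigma_i\}$. Weyl's inequality gives $\prod_i\max\{1,\sigma_i\}\ge e^{qh}$. Integrating over $x_0$ first, we obtain

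$$\mathcal V(q,R)\le R^ne^{-qh}\sup_{\|\bar G\|\le2}\int\sup_{\|U\|_F\le R}f(E\mid U)\,dE.\tag{7}$$

This integral is a Shtarkov normalizer [18], and we bound it by a covering.

Let $b_i$, $i\le\min\{n,p\}$, be the singular values of $B$. Rotating $E$ and $G$ on the left makes $B$ diagonal and preserves $\|\bar G\|$ and the laws of $\Xi$ and $W$. Let $g_i^\top$ be row $i$ of the rotated $\bar G$. Under $f(\cdot\mid U)$ the rows of $E$ are independent. For $i\le\min\{n,p\}$, row $i$ is Gaussian with mean and covariance

$$m_i=b_iU^\top g_i,\qquad \Sigma_i=I+\varepsilon^2b_i^2U^\top U.$$

The remaining rows do not depend on $U$.

Round the entries of $U^\top U$ to the nearest multiples of $1/(qM^2)$ and add $I/(2M^2)$. The result $\hat\Gamma$ satisfies $U^\top U\preceq\hat\Gamma\preceq U^\top U+I/M^2$, and it takes at most $(3qM^2R^2)^{q(q+1)/2}$ values. Put $\hat\Sigma_i=I+\varepsilon^2b_i^2\hat\Gamma$. Then $\Sigma_i\preceq\hat\Sigma_i\preceq2\Sigma_i$, so the density of $\mathcal N(m_i,\Sigma_i)$ is at most $2^{q/2}$ times that of $\mathcal N(m_i,\hat\Sigma_i)$.

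Let $\Pi$ be the orthogonal projection onto the range of $U$, and let $\lambda=576(1+\mathcal E)$. Since $b_i^2U\Sigma_i^{-1}U^\top\preceq\varepsilon^{-2}\Pi$,

$$\sum_im_i^\top\hat\Sigma_i^{-1}m_i\le\varepsilon^{-2}\|\bar G\Pi\|_F^2\le4q\varepsilon^{-2}=\lambda pq .$$

After whitening by $\hat\Sigma_i$, apply the inequality $|y-\nu|^2\ge|y|^2/(1+\lambda)-|\nu|^2/\lambda$. It shows that $f(\cdot\mid U)$ is at most $(2e(1+\lambda))^{pq/2}$ times the density in which these rows are $\mathcal N(0,(1+\lambda)\hat\Sigma_i)$. That density depends on $U$ only through $\hat\Gamma$. Summing over $\hat\Gamma$ in (7) and using $2e(1+\lambda)\le3200(1+\mathcal E)$ proves Proposition 2(a). ∎

*Proof of Theorem 1.* Put $\hat h=h-\frac p2\log(3200(1+\mathcal E))$. For $1\le q\le n$ and $R^2=4(q+1)J$, we have $R\le e^{\ell/2}$, $3qM^2R^2\le e^{2\ell}$ and $\log5\le n\ell/2$. Propositions 1 and 2(a) give

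$$\hat h\le\frac{S+n\ell}q+(q+1)\ell .$$

Let $y=\sqrt{(S+n\ell)/\ell}\ge1$. If $y\le n$, the choice $q=\lceil y\rceil$ gives $\hat h\le(2y+2)\ell\le4y\ell$. If $y>n$, then $\hat h\le n\log M\le y\ell$. In both cases $\hat h\le4\sqrt{\ell(S+n\ell)}$, which is the claim. ∎

### C. Proofs of Proposition 2(b) and Theorem 2

We need two bounds on negative moments.

**Lemma 2.** Let $g\sim\mathcal N(y,\sigma^2I_d)$, and let $a\ge1$ be an integer.

(i) If $a<d\le p$, then $\mathbb E|g|^{-a}\le e^{2p}(\sigma\sqrt p)^{-a}$.

(ii) If $a\le d-2$, then $\mathbb E|g|^{-a}\le|y|^{-a}$.

*Proof.* (i) By scaling and discarding coordinates, assume $\sigma=1$ and $d=a+1$. The density of $g$ is at most $(2\pi)^{-d/2}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Thus $\mathbb P(|g|\le s)\le(s\sqrt{e/d})^d$, and integration gives $\mathbb E|g|^{-a}\le d(e/d)^{a/2}$. Now use $d\le e^p$, $e^{a/2}\le e^{p/2}$ and $(p/d)^{a/2}\le e^{p/2}$.

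(ii) The function $|\cdot|^{-a}$ is superharmonic on $\mathbb R^d$, so its spherical means about $y$ are at most its value at $y$. ∎

*Proof of Proposition 2(b).* Again take a deterministic policy. Let $\kappa_u$ be the number of eigenvalues of $A_0$ outside the closed unit disc. If $\kappa_u=0$, then $\Phi\le0$ and the trivial bound $\mathcal V\le R^n$ suffices.

Otherwise, choose $Q\in\mathbb R^{\kappa\times\kappa_u}$ with orthonormal columns such that $A_0^\top Q=Q\hat A$ and $|\det\hat A|=L$. Arrange the state as $X_t\in\mathbb R^{p\times\kappa}$, with one loop per row, so that

$$X_{t+1}=X_tA_0^\top+Gu_tb_0^\top+W_t.\tag{8}$$

Then $\hat X_t=X_tQ$ satisfies $\hat X_{t+1}=\hat X_t\hat A+Gu_tb_0^\top Q+W_tQ$, and $W_tQ$ is standard Gaussian.

*Step 1: queries.* Build orthonormal vectors $\alpha_0,\dots,\alpha_{q-1}$ with $u_t\in\operatorname{span}(\alpha_0,\dots,\alpha_t)$ by Gram–Schmidt. If $u_t$ adds no new direction, choose $\alpha_t$ by a fixed measurable rule. Put $v_t=G\alpha_t$ and $V_t=\operatorname{span}(v_0,\dots,v_{t-1})$.

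Let $\mathcal F_t$ be generated by $(v_s,W_s)_{s<t}$. Then $X_t$, $u_t$ and $\alpha_t$ are $\mathcal F_t$-measurable, and $Gu_t\in V_{t+1}$. By induction, given $\mathcal F_t$, the restriction of $\Xi$ to the orthogonal complement of $\alpha_0,\dots,\alpha_{t-1}$ is standard Gaussian. So, given $\mathcal F_t$ and $W_t$,

$$v_t\sim\mathcal N(\bar G\alpha_t,\varepsilon^2I_p).\tag{9}$$

*Step 2: one step.* For a subspace $V$, let $\operatorname{vol}_V(Y)=\det(Y^\top\Pi_{V^\perp}Y)^{1/2}$, where $\Pi_{V^\perp}$ projects onto $V^\perp$. Put $D_t=\operatorname{vol}_{V_t}(\hat X_t)$. Fix $t<q$, and let $a=q-t$ and $Y=\hat X_t\hat A+W_tQ$.

As a function of one column, $\operatorname{vol}_{V_t}$ is proportional to the distance from that column to the span of $V_t$ and the other columns. This span has codimension at least $p-t-\kappa_u+1\ge a+2$. Adding the noise one column at a time and applying Lemma 2(ii), we get

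$$\mathbb E\big[\operatorname{vol}_{V_t}(Y)^{-a}\mid\mathcal F_t\big]\le\operatorname{vol}_{V_t}(\hat X_t\hat A)^{-a}=(LD_t)^{-a}.\tag{10}$$

This superharmonicity of Gram determinants is also used in [19].

Since $Gu_t\in V_{t+1}$, we have $D_{t+1}=\operatorname{vol}_{V_{t+1}}(Y)$. Computing $\operatorname{vol}_{V_t}([Y\ v_t])$ in two ways gives

$$D_{t+1}\operatorname{dist}(v_t,V_t)=\operatorname{vol}_{V_t}(Y)\operatorname{dist}(v_t,V_t+\operatorname{range}Y).$$

The last subspace has codimension at least $a+1$, and $\operatorname{dist}(v_t,V_t)\le|v_t|$. By (9), Lemma 2(i) and (10),

$$\mathbb E\big[\mathbf 1_{\{|v_t|\le3/2\}}D_{t+1}^{-a}\mid\mathcal F_t\big]\le e^{2p}\Big(\frac{3}{2L\varepsilon\sqrt p}\Big)^aD_t^{-a}=e^{2p}\big(18e^{-\Phi/2}\big)^aD_t^{-a}.\tag{11}$$

*Step 3: iteration.* Let $\mathcal A_t$ be the event that $|x_s|\le R$ for $s\le t$ and $|v_s|\le3/2$ for $s<t$. Put $\phi_t=\mathbb E[\mathbf 1_{\mathcal A_t}D_t^{-(q-t)}]$. On $\mathcal A_{t+1}$ we have $D_{t+1}\le R^{\kappa_u}$, so (11) gives

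$$\phi_{t+1}\le R^{\kappa_u}e^{2p}\big(18e^{-\Phi/2}\big)^{q-t}\phi_t.$$

The event in Definition 4 is contained in $\mathcal A_q$. Its probability is therefore at most

$$\phi_q\le R^{\kappa_uq}e^{2pq}\big(18e^{-\Phi/2}\big)^{q(q+1)/2}\,\mathbf 1_{\{|x_0|\le R\}}D_0^{-q}.$$

The function $(2\pi)^{-n/2}\mathbf 1_{\{|x_0|\le R\}}$ is at most $e^{1/2}R^n$ times the density of $\mathcal N(0,R^2I_n)$. Under that law, $D_0$ is a product of $\kappa_u$ successive distances from Gaussian vectors to subspaces of codimension greater than $q$. Lemma 2(i) gives $\mathbb ED_0^{-q}\le e^{2p\kappa_u}R^{-\kappa_uq}$. Since $q+\kappa_u\le p$, the claim follows. ∎

*Proof of Theorem 2.* Take $q=p-\kappa-1$, so that $R^2=4(q+1)J\le4pJ$. Propositions 1 and 2(b) give

$$S\log2+\frac n2\log(4pJ)\ge\frac{q(q+1)}4\Phi-\frac{p^2}2\log18-2p^2-\frac12-\log5 .$$

For $p\ge3$, the subtracted terms total at most $4p^2$. ∎

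### D. Proof of Proposition 3

Let $d=p/k$ and partition matrices into $d\times d$ blocks. Let $Z$ have identity blocks on its first superdiagonal and zeros elsewhere. Let $P$ be the last block column of $I_p$. Every $p\times p$ matrix can be written uniquely as $Y=Y_0+PF$, where the last $d$ rows of $Y_0$ vanish and $F\in\mathbb R^{d\times p}$.

Restrict the other entries of $Y_0$ to lie within $1/(20p^3)$ of those of $Z$. Then $\|Y_0-Z\|\le\eta:=1/(20k^2)$, and $\|Y_0^i-Z^i\|\le2k\eta$ for $i\le k$. Hence the controllability matrix $[Y_0^{k-1}P\ \cdots\ Y_0P\ \ P]$ is within $2k^{3/2}\eta$ of $I_p$. Let $C$ be the first block row of its inverse, so that

$$CY_0^iP=0\quad(0\le i<k-1),\qquad CY_0^{k-1}P=I_d.\tag{12}$$

Let $O$ have block rows $CY_0^i$, $0\le i<k$, as in the controller canonical form [20]. Each is within $10k^{3/2}\eta$ of the corresponding block row of $I_p$. Thus $\|O-I_p\|\le1/2$.

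Choose $\Lambda=[\Lambda_0\ \cdots\ \Lambda_{k-1}]$, with the entries of $\Lambda_i$ at most $\theta^{k-i}/p$ in absolute value. Set $F=\Lambda O-CY_0^k$. By (12),

$$OYO^{-1}=Z+P\Lambda .$$

With $\Omega=\operatorname{diag}(I_d,\theta I_d,\dots,\theta^{k-1}I_d)$, we have $\Omega^{-1}Z\Omega=\theta Z$ and $\|\Omega^{-1}P\Lambda\Omega\|\le\theta$. The condition numbers of $O$ and $\Omega$ are at most $3$ and $\theta^{1-k}$. Hence $\|Y^i\|\le3\theta^{1-k}(2\theta)^i$. Also $\|\Lambda\|\le1$, $\|C\|\le\|O\|\le3/2$ and $\|Y_0^k\|\le1/10$, so $\|Y\|\le3$. Thus $Y\in\mathcal Y$.

The admissible $Y_0$ have volume $(10p^3)^{-p(p-d)}$. For each of them, the admissible $F$ have volume

$$|\det O|^d\prod_{i=0}^{k-1}(2\theta^{k-i}/p)^{d^2}\ge p^{-pd}\,\theta^{d^2k(k+1)/2}.$$

Since $d^2k(k+1)=(1+1/k)p^2$, Fubini's theorem completes the proof. ∎

### E. Proof of Theorem 3

We use the matrix form (8).

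*Step 1: exploration.* If $N\ge p$, apply $\sigma_ue_1,\dots,\sigma_ue_p$ cyclically. When $u_t=\sigma_ue_i$, the vector $(X_{t+1}-X_tA_0^\top)b_0/(\sigma_u|b_0|^2)$ equals $Ge_i$ plus independent centered noise. Averaging gives an unbiased estimate of $G$ with variance at most $2/\mathcal E$ per entry. Let $\bar G$ be its Frobenius projection onto the convex set $\{\|G-I_p\|\le1/2\}$. By Markov's inequality, with probability at least $0.9$,

$$\|G-\bar G\|\le\Delta:=\min\{1,5p/\sqrt{\mathcal E}\}\le8p/\sqrt{1+\mathcal E}.\tag{13}$$

If $N=0$, take $\bar G=I_p$ and $\Delta=1$.

*Step 2: a codebook.* Let

$$\theta=\min\{1,1/(12L\Delta)\},\qquad \pi_0=(300p^3)^{-p^2}\theta^{(1+1/k)p^2/2}.$$

The learner draws $\lceil3/\pi_0\rceil$ matrices $H_j=\bar G^{-1}+\Delta\,\Xi_j$, where the entries of the $\Xi_j$ are i.i.d. uniform on $[-10,10]$. These matrices become part of the controller's description.

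The equation $I-GH_j=\Delta Y$ is equivalent to $\Xi_j=(G^{-1}-\bar G^{-1})/\Delta-G^{-1}Y$. Under (13), this matrix has norm at most $4+6$ for every $Y\in\mathcal Y$. The map $Y\mapsto G^{-1}Y$ has Jacobian at least $(2/3)^{p^2}$. By Proposition 3, each $j$ satisfies $I-GH_j\in\Delta\mathcal Y$ with probability at least $\pi_0$. Some $j$ does so with probability at least $1-e^{-3}$.

Since $1/\theta\le96p\,e^{\Phi_+/2}$, an index $j$ fits in $S$ bits with

$$S\log2\le\log(8/\pi_0)\le\Big(1+\frac1k\Big)\frac{p^2}4\Phi_++4p^2\log(22p).$$

*Step 3: the cost of a good index.* Suppose $\Theta=I-GH\in\Delta\mathcal Y$. Apply $u_t=Hy_t$, where $y_t=X_tK^\top$. The closed-loop characteristic polynomial is

$$\det(zI-A_0-b_0K)^p\det(I+T(z)\Theta).$$

By (4) and the maximum principle, $|T(z)|^i\|\Theta^i\|\le3\theta^{1-k}2^{-i}$ for $|z|\ge1$. So the closed loop is stable, and

$$\|(I+T\Theta)^{-1}\|_\infty\le\Gamma:=6(12L)^{k-1}.$$

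We also have $\|\Theta\|\le3$ and $\|H\|\le8$. The gains from $w$ to $y$, $x$ and $u$ are therefore at most

$$\Gamma\|K\Psi\|_\infty,\qquad\|\Psi\|_\infty+3\Gamma\|\Psi b_0\|_\infty\|K\Psi\|_\infty,\qquad8\Gamma\|K\Psi\|_\infty.$$

The stationary cost is the squared $\mathcal H_2$ norm from $w$ to $(x,u)$. It is at most $n(8\Gamma\mu)^2=0.96J_k$.

Let $c(G,H)$ be the minimum of $J_k$ and the stationary cost, with $c=J_k$ for an unstable closed loop. The stationary cost is at least $1/(1-\rho^2)$ when the closed-loop spectral radius is $\rho<1$. Thus $c$ is continuous, and uniformly so on bounded sets. If $\tilde G$ is close enough to $G$, any index minimizing $c(\tilde G,H_j)$ therefore has $c(G,H_j)<J_k$.

*Step 4: finding the index.* It remains to obtain $\tilde G$ to any prescribed accuracy without writable memory. We let the input signal through the plant, an idea that goes back to [21].

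Fix a small $\eta\le1/4$ and a finite $\eta$-net of the ball of radius $2$ in $\mathbb R^p$. Number the lists of at most $p$ net points by nonnegative integers. For $0\le t<p$, the controller applies

$$u_t=a_t8^{c_t}e_{t+1},$$

where $c_t$ is the number of the list of the first $t$ estimated columns. Fix a bounded set that contains $(W_0,\dots,W_{p-1})$ with probability at least $0.95$. Choose the constants $a_0,a_1,\dots$ successively, so large that

$$\|X_tA_0^\top+W_t\|_F\le\eta a_t|b_0|$$

on this set, for every system in the class and all earlier lists.

By (8), $\|X_{t+1}\|_F/(a_t|b_0|)$ then lies in $8^{c_t}[\frac14,\frac74]$. These intervals are disjoint, so $X_{t+1}$ alone reveals $c_t$. Moreover, $X_{t+1}b_0/(a_t8^{c_t}|b_0|^2)$ is within $\eta$ of $Ge_{t+1}$. Rounding this vector to the net and appending it to the list gives $c_{t+1}$. If decoding fails, the controller uses a fixed default list.

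At time $p$, the controller knows every column of $G$ to within $2\eta$. It applies $u_p=0$, stores the minimizing index $j$, and uses $u_t=H_jX_tK^\top$ from then on. For small $\eta$, with probability at least $1-0.1-e^{-3}-0.05>1/2$, this closed loop is stable with stationary cost below $J_k$. By the ergodic theorem, $\mathcal J$ then equals that cost almost surely. ∎
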